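\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\\[2mm]}

\newcommand{\hbeta}{{\hat{\beta}}}
\newcommand{\bbeta}{{\bar{\beta}}}
\newcommand{\obeta}{\beta_*}
\newcommand{\rE}{{\mathbf E}}
\newcommand{\rP}{{\mathbf P}}
\newcommand{\Real}{{\mathbb{R}}}
\newcommand{\tr}{{\mathrm{tr}}}
\newcommand{\dist}{{\mathrm{dist}}}
\newcommand{\spec}{{\mathrm{sp}}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\ip}[2]{\langle {#1} , {#2} \rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

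\begin{document}

\title{From Dual Certificates to Error Bounds in Every Norm:\\
An Exponential Inequality for Convex Regularization\\ under Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse recovery is usually analyzed through irrepresentable conditions, restricted eigenvalues, or
invertibility factors. Zhang and Zhang unified the first two by means of dual certificates, and asked
for a theory that also contains the third. We give such a theory for Gaussian designs with general
covariance. It rests on a finite sample exponential inequality for the de-biased estimator, which holds
for every convex regularizer, every signal and all dimensions.
We deduce that once the sample size exceeds a constant multiple of the complexity of a dual certificate,
the estimator exactly solves the {\em population} problem with a noise term that is close to the true one
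{\em in every norm}. All three types of conditions then need to be checked only for the population
covariance. In particular, every norm regularizer obeys matching upper and lower error bounds in its dual norm.
The inequality also gives de-biased confidence intervals that are valid in finite samples with no sparsity
assumption, and asymptotic normality with no strong convexity and no restriction on the dimension.
\end{abstract}

\section{Introduction}

Suppose that we observe a matrix $X \in \Real^{n \times p}$ and a vector $y = X\obeta + \epsilon$,
and estimate $\obeta$ by
\begin{equation}
\hbeta = \argmin_{\beta \in \Real^p} \left[ \ell(y - X\beta) + R(\beta) \right] . \label{eq:hbeta}
\end{equation}
The following assumptions are in force unless we say otherwise.
\begin{itemize}
\item The rows of $X$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite.
The noise $\epsilon$ is independent of $X$ and has a density on $\Real^n$.
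\item The loss $\ell: \Real^n \to \Real$ is convex and has a $1$-Lipschitz gradient.
Examples are the squared loss $\ell(v)=\|v\|_2^2/2$ and the Huber loss.
\item The regularizer $R: \Real^p \to \Real \cup \{+\infty\}$ is proper, closed and convex,
so it may include a constraint.
\item The minimum in (\ref{eq:hbeta}) is attained for every $(X,y)$. If there are several minimizers,
$\hbeta$ is the one of least Euclidean norm.
\end{itemize}
We write $h=\hbeta-\obeta$ for the error and $\|b\|_\Sigma=\|\Sigma^{1/2}b\|_2$.
The letter $g$ denotes a standard Gaussian vector in $\Real^p$, and $C$ denotes a universal constant
that may change between occurrences.

For the squared loss, the optimality condition of (\ref{eq:hbeta}) is
\begin{equation}
X^\top X h + \hat v = X^\top \epsilon, \qquad \hat v \in \partial R(\hbeta) . \label{eq:kkt}
\end{equation}
The analysis would be easy if $X^\top X$ could be replaced by $n\Sigma$. Since $h$ depends on $X$,
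the usual way to do this is to control $X^\top X$ on a whole cone of possible errors.
That is adequate for the Euclidean norm, but it is wasteful for other norms.
For example, the Lasso estimates an $s$-sparse vector well from about $s \ln p$ observations,
while the $\ell_\infty$ invertibility factor of $X^\top X/n$ stays small until $n$ is of order $s^2$
(Remark~\ref{rem:cif}).

We show that the replacement is legitimate for every convex regularizer. There is an observable
number $\nu$, essentially $n$ minus the degrees of freedom, such that
\begin{equation}
\nu \Sigma h + \hat v = X^\top \epsilon + \text{remainder} . \label{eq:kkt-pop}
\end{equation}
In any given norm, the remainder is smaller than the typical size of $X^\top\epsilon$ by a factor of order
$\sqrt{D/n}$. Here $D$ is the complexity of a dual certificate: it is of order $s\ln p$ for the Lasso, and
of order $rq$ for $q\times q$ matrices of rank $r$. The precise statement is Theorem~\ref{thm:transfer}.
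It follows from Theorem~\ref{thm:exp}, which needs nothing beyond the assumptions listed above.

\section{Related Work}

Irrepresentable conditions \cite{ZhaoYu06} give support recovery, restricted eigenvalues \cite{BRT09} give
Euclidean and prediction bounds, and invertibility factors \cite{ZhangT09,YeZ10} give bounds in other norms.
Zhang and Zhang \cite{ZZ12} placed the first two in a common dual certificate framework for general convex
regularizers. At the end of their Section~2 they note that invertibility factors fall outside this framework,
and they leave open whether one theory can cover all of these analyses.

For Gaussian designs, it is known that restricted eigenvalues pass from $\Sigma$ to the sample
\cite{RWY10}, and so does the irrepresentable condition for the Lasso \cite{Wainwright09}.
Gordon's comparison theorem \cite{Gordon88} gives Euclidean results for general regularizers
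\cite{CRPW12,TOH15}. For the Lasso it also describes the distribution of the estimator, as seen through
test functions that are Lipschitz in the Euclidean norm \cite{MM21,CMW23}.
Bellec and Kuchibhotla \cite{BK19} compare $\hbeta$ with the solution of a population problem, again
in the Euclidean norm. Such approximations are in general too coarse to control a maximum
norm or a spectral norm at the optimal sample size.

The closest work concerns de-biasing \cite{ZZ14,GBRD14,JM14}. For the Lasso with Gaussian design,
Javanmard and Montanari \cite{JM18} bound the remainder in $\ell_\infty$ at nearly linear sparsity, under
conditions on the inverses of submatrices of $\Sigma$. Bellec and Zhang \cite{BZ22} show that the
degrees-of-freedom adjustment of \cite{JM14} is needed in general, and they obtain an $\ell_\infty$ error bound
for the Lasso. For general atomic norms, the de-biasing theory of Cai, Liang and Rakhlin \cite{CLR16}
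needs a sample size that is quadratic in the complexity. For general convex regularizers,
Bellec and Zhang \cite{BZ23} prove asymptotic normality in one direction at a time. They assume that
$p/n$ is bounded and, when $p \geq n$, that $R$ is strongly convex; the Lasso and the group Lasso
are treated separately under further conditions. Other losses are studied in \cite{BSZ22,Bellec22}.
These arguments use Stein's formula and control second moments. That is not enough for
a supremum over exponentially many directions, such as a spectral norm.

We take from \cite{BZ22,BZ23,BSZ22} the idea of isolating one Gaussian column of the design, and the form of the
derivative of the residual with respect to that column. We replace Stein's formula by a nonlinear
change of Gaussian variables, which is a classical device \cite{Ramer74}. The new point is that shifting the column
by a multiple of the {\em normalized} residual is globally injective on an explicit set, and that the Jacobian
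determinant of this shift contains none of the terms that strong convexity was used to control.
Treating one direction at a time and then taking a supremum also appears, for nonconvex matrix
sensing, in \cite{SZ24}.

Our answer to the question of \cite{ZZ12} is for Gaussian designs. It does not cover deterministic designs, or
sampling designs such as matrix completion.

\section{An Exponential Inequality for the Dual Variable}

The dual variable of (\ref{eq:hbeta}) is $\psi = \nabla \ell(y-X\hbeta)$. For the squared loss it is the residual.
Optimality of $\hbeta$ means that $X^\top \psi \in \partial R(\hbeta)$.
We begin with a deterministic comparison of two problems.

\begin{proposition} \label{prop:two-point}
Let $(h,\psi)$ and $(h',\psi')$ come from minimizers for the data $(X,\epsilon)$ and $(X',\epsilon')$,
with the same $\obeta$, $\ell$ and $R$. Then
\[
\|\psi-\psi'\|_2^2 \leq \ip{\psi-\psi'}{\epsilon-\epsilon'} + \ip{\psi'}{(X-X')h} - \ip{\psi}{(X-X')h'} .
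\]
\end{proposition}
\begin{proof}
A $1$-Lipschitz gradient of a convex function is cocoercive. Hence
\[
\|\psi-\psi'\|_2^2 \leq \ip{\psi-\psi'}{(\epsilon-Xh)-(\epsilon'-X'h')} .
\]
Monotonicity of $\partial R$ gives $0 \leq \ip{X^\top\psi - X'^\top\psi'}{h-h'}$.
Add the two inequalities. The terms $\ip{\psi}{Xh}$ and $\ip{\psi'}{X'h'}$ cancel.
\end{proof}

Taking $X'=X$ shows that $\psi$ is a $1$-Lipschitz function of $y$. It is also a subgradient, and
therefore the gradient, of the optimal value of (\ref{eq:hbeta}), which is convex in $y$.
So $V=\partial\psi/\partial y$ exists almost surely, is symmetric, and satisfies $0\preceq V\preceq I$.

\begin{definition}[Effective Sample Size and Effective Noise] \label{def:nu}
Let $u=\psi/\|\psi\|_2$, with $u$ a fixed unit vector if $\psi=0$. Define
\[
\nu = \tr\left[(I-uu^\top)V\right], \qquad \omega = X^\top\psi + \nu\Sigma h .
\]
\end{definition}

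We have $0\leq\nu\leq n$ and $\tr V-1\leq\nu\leq\tr V$. For the squared loss, $n-\tr V$ is the usual
number of degrees of freedom. When $\nu>0$, the vector $\omega$ has two interpretations.
First, $\nu^{-1}\Sigma^{-1}\omega$ is the error of the de-biased estimator $\hbeta+\nu^{-1}\Sigma^{-1}X^\top\psi$.
Second, since $\omega-\nu\Sigma h\in\partial R(\hbeta)$, the estimator is the unique solution of a population problem:
\begin{equation}
\hbeta=\argmin_\beta \left[\frac{\nu}{2}\|\beta-\obeta\|_\Sigma^2-\ip{\omega}{\beta}+R(\beta)\right] .
\label{eq:population}
\end{equation}
Both statements are identities. The task is to show that $\omega$ behaves like Gaussian noise.

\subsection{The Inequality}

For a nonzero $c\in\Real^p$, put
\begin{equation}
\gamma=\|c\|_\Sigma,\qquad z=Xc/\gamma,\qquad a=\Sigma c/\gamma,\qquad X_0=X-za^\top . \label{eq:split}
\end{equation}
Then $z\sim N(0,I_n)$, and $z$ is independent of $(X_0,\epsilon)$.
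We call a random vector $e\in\Real^n$ {\em admissible for $c$} if $z$ is independent of $(X_0,\epsilon,e)$.
This property is unchanged when $c$ is replaced by a nonzero multiple.
Any function of $\epsilon$, such as $e=0$, is admissible for all $c$.

\begin{theorem}[Exponential Inequality] \label{thm:exp}
Let $c\neq0$ and let $e$ be admissible for $c$. Put $\kappa=c^\top\Sigma h/\|\psi\|_2$, and let $U$ be the event
that $\psi\neq0$ and $\kappa>-1$. Then
\begin{equation}
\rE\left[\mathbf{1}_U\,(1+\kappa)^{\nu}
\exp\left(\ip{u-e}{Xc}-\frac12\|u-e\|_2^2\,\|c\|_\Sigma^2\right)\right]\leq1 . \label{eq:exp}
\end{equation}
\end{theorem}

To read (\ref{eq:exp}), take $e=0$ and approximate $(1+\kappa)^\nu$ by $\exp(\nu\kappa)$. The inequality then says that
the moment generating function of $\omega/\|\psi\|_2$ is at most that of $N(0,\Sigma)$.
The main step of the proof is the next proposition, which is deterministic.

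\begin{proposition} \label{prop:shift}
Suppose that $\ell$ and $R$ are twice continuously differentiable and that $R$ is strongly convex.
Fix any $X_0$, $a$, $\epsilon$, $e$ and $\gamma>0$. For $z\in\Real^n$, solve (\ref{eq:hbeta}) with
$X=X_0+za^\top$ and $y=X\obeta+\epsilon$. Put $\kappa=\gamma a^\top h/\|\psi\|_2$.
On the open set $U=\{z:\psi\neq0,\ \kappa>-1\}$, the map
\[
T(z)=z-\gamma(u-e)
\]
is continuously differentiable and injective, and $\det T'(z)\geq(1+\kappa)^\nu$.
\end{proposition}
\begin{proof}
Write $\theta=a^\top h$. We first prove injectivity. For $z,z'\in U$, Proposition~\ref{prop:two-point} gives
\begin{equation}
\|\psi-\psi'\|_2^2\leq\ip{\theta\psi'-\theta'\psi}{z-z'} . \label{eq:column}
\end{equation}
Suppose that $T(z)=T(z')$, so that $z-z'=\gamma(u-u')$. Let $\Delta=1-\ip{u}{u'}\geq0$.
The right side of (\ref{eq:column}) equals $-\Delta\|\psi\|_2\|\psi'\|_2(\kappa+\kappa')$.
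The left side equals $(\|\psi\|_2-\|\psi'\|_2)^2+2\Delta\|\psi\|_2\|\psi'\|_2$. Therefore
\[
\Delta\,\|\psi\|_2\|\psi'\|_2\,(2+\kappa+\kappa')\leq0 .
\]
Since $\kappa,\kappa'>-1$, this forces $\Delta=0$. Hence $u=u'$ and $z=z'$.

Next we compute the Jacobian. Let $W=\nabla^2\ell(\epsilon-Xh)$ and $A=X^\top WX+\nabla^2R(\hbeta)\succ0$.
By the implicit function theorem, $h$ and $\psi$ are continuously differentiable functions of $(z,\epsilon)$.
Differentiating $\psi=\nabla\ell(\epsilon-Xh)$ and $X^\top\psi=\nabla R(\hbeta)$, we get
\[
d\psi=W(d\epsilon-\theta\,dz-X\,dh),\qquad
A\,dh=X^\top W(d\epsilon-\theta\,dz)+a\,\psi^\top dz .
\]
Eliminating $dh$ gives
\[
d\psi=V(d\epsilon-\theta\,dz)-w\,\psi^\top dz,\qquad V=W-WXA^{-1}X^\top W,\qquad w=WXA^{-1}a .
\]
Setting $dz=0$ shows that this $V$ is $\partial\psi/\partial y$.
With $P=I-uu^\top$ we have $du=P\,d\psi/\|\psi\|_2$, so
\[
T'(z)=I+P\left(\kappa V+\gamma\,wu^\top\right) .
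\]
Since $P^2=P$, we have $\det(I+PB)=\det(I+PBP)$ for every $B$. Since $u^\top P=0$, the vector $w$ drops out:
\[
\det T'(z)=\det(I+\kappa PVP)=\prod_{i=1}^n(1+\kappa v_i) .
\]
Here $v_i\in[0,1]$ are the eigenvalues of $PVP$, and their sum is $\nu$.
Concavity of the logarithm gives $1+\kappa v_i\geq(1+\kappa)^{v_i}$, which completes the proof.
\end{proof}

\begin{proof}{\bf of Theorem~\ref{thm:exp}}.
Let $\Lambda$ be the random variable inside the expectation in (\ref{eq:exp}).
Assume first that $\ell$ and $R$ are as in Proposition~\ref{prop:shift}. Condition on $(X_0,\epsilon,e)$, and let
$\varphi$ be the standard Gaussian density on $\Real^n$. The exponential factor in $\Lambda$ is
$\varphi(T(z))/\varphi(z)$. So the conditional expectation of $\Lambda$ is at most
\[
\int_U\varphi(T(z))\det T'(z)\,dz=\int_{T(U)}\varphi(x)\,dx\leq1 .
\]

The general case follows by approximation. Let $R^{(k)}(\beta)=\min_b[R(b)+k\|\beta-b\|_2^2/2]$.
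These convex functions increase to $R$ and have $k$-Lipschitz gradients.
Convolve $\ell$ and $R^{(k)}$ with smooth symmetric probability densities supported in balls of radius $1/k$.
This changes each function by at most $1/(2k)$, and it changes $\nabla\ell$ by at most $1/k$.
Then add $\tau\|\beta\|_2^2$ to the regularizer, with $\tau>0$. The resulting problem is of the smooth type just treated.

Fix $(X,y)$. As $k\to\infty$ the minimizers stay bounded, by strong convexity. By monotonicity of $R^{(k)}$, each limit point
minimizes $\ell(y-X\beta)+R(\beta)+\tau\|\beta\|_2^2$, so the minimizers converge.
As $\tau\downarrow0$, their limit converges to the least norm solution $\hbeta$ of (\ref{eq:hbeta}).
Let $\mathbf Q$ be the standard Gaussian measure on the space of pairs $(X,y)$.
A diagonal argument for convergence in $\mathbf Q$-probability, followed by passage to a subsequence, gives one sequence of smooth
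problems with $\hbeta_j\to\hbeta$ and $\psi_j\to\psi$ for almost every $(X,y)$.

For almost every $X$, the $1$-Lipschitz maps $y\mapsto\psi_j$ then converge locally uniformly. Their derivatives
$V_j$ are bounded, so they converge to $V$ in the weak-$*$ topology of $L^\infty(\Real^n)$. By dominated convergence,
$V_j\to V$ weakly in $L^2(\mathbf Q)$. Mazur's lemma gives finite convex combinations with
$\sum_{j\geq k}\alpha_{kj}V_j\to V$ almost everywhere as $k\to\infty$.
The pair $(X,y)$ has a density, so all these limits hold almost surely.

Let $\Lambda_j$ be the version of $\Lambda$ for the $j$-th problem. On $U$ we have $u_j\to u$ and
$\kappa_j\to\kappa>-1$. Also, $\ln\Lambda_j$ is an affine function of the bounded matrix $V_j$, with convergent coefficients.
Hence, almost surely on $U$,
\[
\sum_{j\geq k}\alpha_{kj}\Lambda_j\geq\exp\Big(\sum_{j\geq k}\alpha_{kj}\ln\Lambda_j\Big)\longrightarrow\Lambda .
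\]
Since $\rE\Lambda_j\leq1$ for all $j$, Fatou's lemma gives $\rE\Lambda\leq1$.
\end{proof}

\begin{remark}
The constant $1/2$ in (\ref{eq:exp}) is exact. Take the squared loss with $p=1$, $\Sigma=1$, $R=0$, $e=0$ and $n\geq4$.
Then $\ip{u}{Xc}=0$ and $\nu=n-2$. Moreover, $\kappa$ is symmetric and $\rE\kappa^2=c^2/\{(n-2)(n-3)\}$.
So the left side of (\ref{eq:exp}) is $1+o(c^2)$ as $c\to0$.
\end{remark}

\subsection{Bounds in Every Norm}

When $\psi\neq0$, define the remainder
\[
\rho=\frac{\omega}{\|\psi\|_2}-X^\top e .
\]
For $\|c\|_\Sigma=1$ and $\delta>0$, consider the event
\[
\cE_\delta(c)=\left\{\psi\neq0,\quad\|u-e\|_2\leq\delta,\quad\sqrt n\,|c^\top\Sigma h|\leq\delta\|\psi\|_2\right\} .
\]

\begin{lemma} \label{lem:tail}
Let $\|c\|_\Sigma=1$ and let $e$ be admissible for $c$. For all $\delta,x>0$,
\[
\rP\left[\cE_\delta(c)\text{ and }|c^\top\rho|>3\delta x\right]\leq2\exp(-x^2/2) .
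\]
\end{lemma}
\begin{proof}
We have $c^\top\rho=\ip{u-e}{z}+\nu\kappa$, and $|\kappa|\leq\delta/\sqrt n$ on $\cE=\cE_\delta(c)$.
We claim that for every real $b$,
\begin{equation}
\rE\left[\mathbf 1_{\cE}\exp(b\,c^\top\rho/\delta)\right]\leq\exp(9b^2/2) . \label{eq:mgf}
\end{equation}
If $0<|b|\leq\sqrt n/2$, apply Theorem~\ref{thm:exp} to the vector $bc/\delta$. On $\cE$ we have $|b\kappa/\delta|\leq1/2$.
The inequality $\ln(1+v)\geq v-v^2$ for $v\geq-1/2$ gives $\nu\ln(1+b\kappa/\delta)\geq b\nu\kappa/\delta-b^2$.
So the left side of (\ref{eq:mgf}) is at most $\exp(3b^2/2)$.

If $|b|>\sqrt n/2$, use the bound $|c^\top\rho|\leq\delta(\|z\|_2+\sqrt n)$, which holds on $\cE$.
By Gaussian concentration, the left side of (\ref{eq:mgf}) is at most $\exp(2|b|\sqrt n+b^2/2)\leq\exp(9b^2/2)$.
This proves (\ref{eq:mgf}). Markov's inequality with $b=\pm x/3$ gives the lemma.
\end{proof}

For a seminorm $N$ on $\Real^p$ and $t\geq1$, let
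\[
w_t(N)=\rE N(\Sigma^{1/2}g)+\sqrt{2t}\,\sup_{\|b\|_2\leq1}N(\Sigma^{1/2}b) .
\]
Gaussian concentration gives $N(\Sigma^{1/2}g)\leq w_t(N)$ with probability at least $1-\exp(-t)$.
We use the following form of Talagrand's comparison theorem; see \cite[Chapter~2]{Talagrand14} or
\cite[Section~8.6]{Vershynin18}. Suppose that a random vector $\xi$ satisfies
$\rP[|c^\top\xi|>x\|c\|_\Sigma]\leq2\exp(-x^2/2)$ for all $c\in\Real^p$ and $x>0$. Then
$N(\xi)\leq Cw_t(N)$ with probability at least $1-\exp(-t)$.

\begin{theorem}[Effective Noise in Every Norm] \label{thm:norm}
Let $e$ be a function of $\epsilon$, let $\delta>0$, and let
\[
\cE_\delta=\left\{\psi\neq0,\quad\|u-e\|_2\leq\delta,\quad\sqrt n\,\|h\|_\Sigma\leq\delta\|\psi\|_2\right\} .
\]
For every seminorm $N$ and every $t\geq1$,
\[
\rP\left[\cE_\delta\text{ and }N(\rho)>C\delta\,w_t(N)\right]\leq\exp(-t) .
\]
\end{theorem}
\begin{proof}
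The event $\cE_\delta$ is contained in $\cE_\delta(c)$ whenever $\|c\|_\Sigma=1$.
By Lemma~\ref{lem:tail}, the comparison theorem applies to $\xi=\mathbf 1_{\cE_\delta}\,\rho/(3\delta)$.
\end{proof}

The number $\delta$ need not be small. With $e=0$, the theorem bounds $N(\omega)$ by a multiple of
$\|\psi\|_2w_t(N)$ whenever $\|h\|_\Sigma$ is at most of the order of $\|\psi\|_2/\sqrt n$.
This includes regimes in which $\hbeta$ is not consistent.

\subsection{Confidence Intervals and Asymptotic Normality}

Consider the estimation of $a^\top\obeta$ when $\Sigma$ is known, and normalize $a$ so that $a^\top\Sigma^{-1}a=1$.
Put $c=\Sigma^{-1}a$ and $S=\ip{u}{Xc}$. Then $\|c\|_\Sigma=1$, and the notation agrees with (\ref{eq:split}).

\begin{corollary}[Finite Sample Confidence Interval] \label{cor:ci}
Let $\alpha\in(0,1)$ and $x=\sqrt{2\ln(2/\alpha)}$. With probability at least $1-\alpha$, either $\nu\|\psi\|_2=0$ or
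\[
-\frac{\|\psi\|_2}{x}\left\{\exp\Big(\frac{x(x-S)}{\nu}\Big)-1\right\}
\;\leq\;a^\top\obeta-a^\top\hbeta\;\leq\;
\frac{\|\psi\|_2}{x}\left\{\exp\Big(\frac{x(x+S)}{\nu}\Big)-1\right\} .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:exp} to $xc$ with $e=0$, so that $\kappa=x\,a^\top h/\|\psi\|_2$.
By Markov's inequality, outside an event of probability at most $\alpha/2$ we have $\psi=0$, or $\kappa\leq-1$, or
$xS+\nu\ln(1+\kappa)\leq x^2$. If $\nu\|\psi\|_2>0$, each of the last two cases gives
$\kappa\leq\exp(x(x-S)/\nu)-1$. This is the lower bound. The upper bound follows in the same way from $-xc$.
\end{proof}

The interval is computed from a single fit, and it is taken to be the whole line if $\nu\|\psi\|_2=0$.
Its validity does not depend on sparsity, tuning, or moments of the noise. When $\nu$ is large compared with $x(x+|S|)$,
its endpoints are close to $a^\top\hbeta+\|\psi\|_2(S\pm x)/\nu$. This is the usual de-biased interval, with $x$ in place of the normal quantile.
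The next result justifies the normal quantile itself under a single consistency condition.

\begin{theorem}[Asymptotic Normality] \label{thm:clt}
Consider any sequence of problems, in which $n$, $p$, $\Sigma$, $\obeta$, $\ell$, $R$, $a$ and the noise distribution may all vary.
Suppose that $\rP[\psi=0]\to0$ and that $\sqrt n\,a^\top h/\|\psi\|_2\to0$ in probability. Then
\[
\frac{\nu\,a^\top(\hbeta-\obeta)+a^\top\Sigma^{-1}X^\top\psi}{\|\psi\|_2}\longrightarrow N(0,1)
\quad\text{in distribution.}
\]
\end{theorem}
\begin{proof}
Replace $z$ by an independent copy $z'$, keeping $(X_0,\epsilon)$, and let $(h',\psi',u')$ be the resulting solution.
Then $e=u'$ is admissible for $c$, and $\ip{e}{z}\sim N(0,1)$. The statistic equals $\ip{e}{z}+c^\top\rho$.

Inequality (\ref{eq:column}) uses only Proposition~\ref{prop:two-point}, so it holds here. Together with
$\|\psi\|_2\|\psi'\|_2\|u-u'\|_2^2\leq\|\psi-\psi'\|_2^2$, it gives
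\[
\|u-e\|_2^2\leq\|z-z'\|_2\left(\frac{|a^\top h|}{\|\psi\|_2}+\frac{|a^\top h'|}{\|\psi'\|_2}\right) .
\]
The right side tends to zero in probability, because $\rE\|z-z'\|_2^2=2n$ and the two solutions have the same law.
Thus $\rP[\cE_\delta(c)]\to1$ for each $\delta>0$. Lemma~\ref{lem:tail}, with $x=\delta^{-1/2}$ and $\delta\downarrow0$,
shows that $c^\top\rho\to0$ in probability.
\end{proof}

\section{From a Dual Certificate to the Population Problem}
\label{sec:transfer}

In this section and the next, $\ell(v)=\|v\|_2^2/2$ and $\epsilon\sim N(0,\sigma^2I_n)$ with $\sigma>0$.
We show that a good dual certificate makes the event $\cE_\delta$ likely for a small $\delta$.

\begin{definition}[Certificate Complexity] \label{def:D}
For $\bbeta$ with $\partial R(\bbeta)\neq\emptyset$, let
\[
D(\bbeta)=\frac{n}{\sigma^2}\|\bbeta-\obeta\|_\Sigma^2
+\rE\inf_{v\in\partial R(\bbeta)}\left\|g-\frac{\Sigma^{-1/2}v}{\sigma\sqrt n}\right\|_2^2 .
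\]
\end{definition}

The second term is $n\sigma^{-2}\rE\|Q_G-\bbeta\|_\Sigma^2$, where $Q_G$ is the primal-dual certificate of
\cite[Section~4.1]{ZZ12} for $G=\partial R(\bbeta)$ and the population loss
$n\|\beta-\bbeta\|_\Sigma^2/2-\sigma\sqrt n\ip{\Sigma^{1/2}g}{\beta}$.
Thus $D(\bbeta)$ is, up to scaling, the expected right side of the oracle inequality of \cite{ZZ12} for the population problem.
We may take $\bbeta=\obeta$ when the signal is exactly structured.

\begin{theorem}[Transfer to the Population Problem] \label{thm:transfer}
There are universal constants $c_0,C_0>0$, with $c_0C_0\leq1/2$, such that the following holds.
Let $t\geq1$, and suppose that for some $\bbeta$,
\[
\delta=\sqrt{(D(\bbeta)+t)/n}\leq c_0 .
\]
Then, for every seminorm $N$, with probability at least $1-8\exp(-t)$, the estimator $\hbeta$ is the unique solution of
(\ref{eq:population}), we have $(1-C_0\delta)n\leq\nu\leq n$, and
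\begin{equation}
N(\omega-X^\top\epsilon)\leq C_0\delta\,\sigma\sqrt n\,w_t(N),\qquad
N(\omega)\leq(1+C_0\delta)\,\sigma\sqrt n\,w_t(N) . \label{eq:transfer}
\end{equation}
\end{theorem}

The proof combines Theorem~\ref{thm:norm} with two lemmas. Put $d=\sqrt{D(\bbeta)}+\sqrt{2t}$.
The first lemma is a Euclidean bound of a familiar type; compare \cite[Section~4.2]{ZZ12}.

\begin{lemma} \label{lem:euclid}
If $d\leq\sqrt n/8$, then with probability at least $1-5\exp(-t)$,
\[
\big|\|\epsilon\|_2-\sigma\sqrt n\big|\leq2\sigma d,\qquad\|Xh\|_2\leq12\sigma d,\qquad\sqrt n\,\|h\|_\Sigma\leq61\sigma d .
\]
\end{lemma}
\begin{proof}
The argument applies to every minimizer, so by a linear change of variables we may assume that $\Sigma=I$ and $\sigma=1$. Let
\[
K=\partial R(\bbeta)/\sqrt n,\qquad\phi(b)=\sup_{v\in K}\ip{v}{b},\qquad
\cC=\{b:\phi(b)\leq\sqrt n\,\|b\|_2/4\} .
\]
For all vectors $\xi$ and $b$, we have
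\begin{equation}
\ip{\xi}{b}\leq\phi(b)+\dist(\xi,K)\,\|b\|_2 . \label{eq:support}
\end{equation}
So the Gaussian width $\rE\sup\{\ip{g}{b}:b\in\cC,\ \|b\|_2=1\}$ is at most $\sqrt n/4+\sqrt{D(\bbeta)}$.
Gordon's theorem \cite{Gordon88} (see \cite[Theorem~4.2]{ZZ12}) states that, with probability at least $1-\exp(-t)$,
every unit vector $b\in\cC$ has $\|Xb\|_2$ at least $\sqrt n-1-\sqrt{2t}$ minus this width. On that event,
\begin{equation}
\|Xb\|_2\geq\sqrt n\,\|b\|_2/2\qquad\text{for all }b\in\cC . \label{eq:gordon}
\end{equation}
Let $e=\epsilon/\|\epsilon\|_2$, so that $X^\top e\sim N(0,I_p)$. By Gaussian concentration, with probability at least $1-4\exp(-t)$,
\[
\big|\|\epsilon\|_2-\sqrt n\big|\leq2d,\qquad\dist(X^\top e,K)\leq d,\qquad\|X(\bbeta-\obeta)\|_2\leq2d .
\]

Assume that all these events hold, and let $b=\hbeta-\bbeta$. Monotonicity of $\partial R$ gives $\sqrt n\,\phi(b)\leq\ip{\psi}{Xb}$.
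Since $\psi=\epsilon-X(\bbeta-\obeta)-Xb$, we obtain
\begin{equation}
\|Xb\|_2^2+\sqrt n\,\phi(b)\leq\sqrt n\,\ip{e}{Xb}+4d\,\|Xb\|_2 . \label{eq:basic}
\end{equation}
The right side is at most $1.5\sqrt n\,\|Xb\|_2$. If $b\notin\cC$, this gives $\sqrt n\,\|b\|_2\leq6\|Xb\|_2$.
If $b\in\cC$, the same bound follows from (\ref{eq:gordon}).
Now apply (\ref{eq:support}) with $\xi=X^\top e$ in (\ref{eq:basic}):
\[
\|Xb\|_2^2\leq d\sqrt n\,\|b\|_2+4d\,\|Xb\|_2\leq10d\,\|Xb\|_2 .
\]
Hence $\|Xb\|_2\leq10d$ and $\sqrt n\,\|b\|_2\leq60d$. The lemma follows because $h=b+(\bbeta-\obeta)$.
\end{proof}

\begin{lemma} \label{lem:df}
With probability at least $1-\exp(-t)$,
\[
(n-\tr V)\ln2\leq\sigma^{-2}\left(\ip{\epsilon}{Xh}+\|Xh\|_2^2/2\right)+t .
\]
\end{lemma}
\begin{proof}
Fix $X$. The map $\epsilon\mapsto\epsilon+Xh=2\epsilon-\psi$ is Lipschitz, and it is injective because $\psi$ is $1$-Lipschitz in $\epsilon$.
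Its Jacobian determinant is $\det(2I-V)\geq2^{\,n-\tr V}$ almost everywhere. The area formula gives
\[
\rE\left[2^{\,n-\tr V}\exp\left(-\sigma^{-2}\big(\ip{\epsilon}{Xh}+\|Xh\|_2^2/2\big)\right)\right]\leq1 .
\]
Now apply Markov's inequality.
\end{proof}

\begin{proof}{\bf of Theorem~\ref{thm:transfer}}.
We have $1\leq d\leq\sqrt3\,\delta\sqrt n$. Take $c_0$ small, and work on the events of the two lemmas.
Let $e=\epsilon/\|\epsilon\|_2$. Since $\psi=\epsilon-Xh$, Lemma~\ref{lem:euclid} gives
\[
\big|\|\psi\|_2-\|\epsilon\|_2\big|\leq12\sigma d,\qquad
\big|\|\psi\|_2-\sigma\sqrt n\big|\leq14\sigma d,\qquad
\|u-e\|_2\leq\frac{2\|Xh\|_2}{\|\epsilon\|_2}\leq C\delta .
\]
It also gives $\sqrt n\,\|h\|_\Sigma\leq C\delta\|\psi\|_2$, so the event $\cE_{C\delta}$ holds.
Lemma~\ref{lem:df} gives $n-\tr V\leq Cd\sqrt n$. Hence $\nu\geq(1-C\delta)n>0$, and (\ref{eq:population}) holds.

Now discard two further events, each of probability at most $\exp(-t)$. Theorem~\ref{thm:norm} gives $N(\rho)\leq C\delta w_t(N)$.
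Since $X^\top e\sim N(0,\Sigma)$, we also have $N(X^\top e)\leq w_t(N)$. The bounds (\ref{eq:transfer}) follow from the identities
\[
\omega=\|\psi\|_2(X^\top e+\rho),\qquad
\omega-X^\top\epsilon=(\|\psi\|_2-\|\epsilon\|_2)X^\top e+\|\psi\|_2\,\rho .
\]
Finally, decrease $c_0$ so that $c_0C_0\leq1/2$.
\end{proof}

\begin{remark}
The order of the remainder cannot be improved. Let $\Sigma=I$, and let $R$ be the indicator function of a subspace of dimension $k<n$
that contains $\obeta$. Then $D(\obeta)=k$. For a unit vector $c$ orthogonal to the subspace,
$c^\top(\omega-X^\top\epsilon)=-\ip{Xc}{Xh}$ has mean zero and variance $\sigma^2k$.
\end{remark}

\section{Norm Regularizers}

Let $R(\beta)=\lambda\|\beta\|$ for an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$.
The classical analyses start from (\ref{eq:kkt}), and they use the noise only through a few seminorms of $X^\top\epsilon$.
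By Theorem~\ref{thm:transfer}, any argument of this kind can be run with $\nu\Sigma$ in place of $X^\top X$.
We carry this out for the three analyses discussed in \cite{ZZ12}.

Let $\phi_\beta(b)=\sup\{\ip{v}{b}:v\in\partial\|\beta\|\}$ be the directional derivative of the norm at $\beta$.

\begin{definition}[Population Constants]
For $\eta\in(0,1]$, a seminorm $N$, and $\beta\in\Real^p$, let
\[
F_\eta(N)=\inf\left\{\frac{\|\Sigma b\|_*}{N(b)}:\ \phi_{\obeta}(b)\leq\eta\|b\|,\ N(b)>0\right\},\qquad
\mu_\eta(\beta)=\sup_{b\neq0}\frac{(\eta\|b\|-\phi_\beta(b))_+}{\|b\|_\Sigma} .
\]
\end{definition}

For the $\ell_1$ norm, $F_\eta$ is a cone invertibility factor of $\Sigma$ in the sense of \cite{YeZ10}, up to normalization,
taken over the smaller sign-dependent cone used in \cite{ZZ12}. In the same case, $\mu_\eta(\beta)^2$ is at most $(1+\eta)^2\|\beta\|_0$
divided by a restricted eigenvalue of $\Sigma$.

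\begin{corollary} \label{cor:three}
Under the conditions of Theorem~\ref{thm:transfer}, suppose that $\eta\in(0,1]$ and
\[
\eta\lambda\geq(1+C_0\delta)\,\sigma\sqrt n\,w_t(\|\cdot\|_*) .
\]With probability at least $1-8\exp(-t)$, we have $(1-C_0\delta)n\leq\nu\leq n$ and all of the following hold.
\begin{enumerate}
\item[(i)] {\em Dual norm.} $\|\Sigma h\|_*\leq(1+\eta)\lambda/\nu$. If $\hbeta\neq0$, then also $\|\Sigma h\|_*\geq(1-\eta)\lambda/\nu$.
\item[(ii)] {\em Invertibility factor.} For every seminorm $N$, we have $N(h)\leq(1+\eta)\lambda/(\nu F_\eta(N))$.
\item[(iii)] {\em Restricted eigenvalue.} For every $\beta\in\Real^p$,
\[
\|\hbeta-\obeta\|_\Sigma^2\leq\|\beta-\obeta\|_\Sigma^2+\lambda^2\mu_\eta(\beta)^2/\nu^2 .
\]
\item[(iv)] {\em Irrepresentable condition.} Let $\cT$ be a subspace containing $\obeta$ such that $\|b+b'\|=\|b\|+\|b'\|$ for
$b\in\cT$ and $b'\in\cT^\perp$. Let $\Sigma_\cT$ be the restriction of $P_\cT\Sigma$ to $\cT$. If
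\[
\|P_\cT^\perp\Sigma\,\Sigma_\cT^{-1}v\|_*\leq\frac{1-\eta}{1+\eta}\,\|v\|_*\qquad\text{for all }v\in\cT,
\]
then $\hbeta\in\cT$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:transfer} with $N=\|\cdot\|_*$ gives $\|\omega\|_*\leq\eta\lambda$.
Write $\nu\Sigma h=\omega-\lambda v$ with $v\in\partial\|\hbeta\|$. Then $\|v\|_*\leq1$, with equality if $\hbeta\neq0$. This proves (i).

For any $\beta$, let $b=\hbeta-\beta$. Monotonicity gives $\ip{v}{b}\geq\phi_\beta(b)$, so
\begin{equation}
\nu\ip{\Sigma h}{b}\leq\lambda\,(\eta\|b\|-\phi_\beta(b)) . \label{eq:cone}
\end{equation}
For $\beta=\obeta$ the left side is nonnegative. Thus $\phi_{\obeta}(h)\leq\eta\|h\|$, and (ii) follows from (i).
For general $\beta$, (\ref{eq:cone}) gives
\[
\|h\|_\Sigma^2+\|b\|_\Sigma^2-\|\beta-\obeta\|_\Sigma^2\leq2\lambda\mu_\eta(\beta)\|b\|_\Sigma/\nu ,
\]
which implies (iii).

For (iv), note that $\|x\|_*=\max(\|P_\cT x\|_*,\|P_\cT^\perp x\|_*)$ for all $x$.
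Let $Q$ minimize the objective of (\ref{eq:population}) over $\cT$. Then
$\nu\Sigma_\cT(Q-\obeta)=P_\cT\omega-\lambda v_0$ for some $v_0\in\cT\cap\partial\|Q\|$.
The right side has dual norm at most $(1+\eta)\lambda$. Therefore
\[
\|P_\cT^\perp(\omega-\nu\Sigma(Q-\obeta))\|_*\leq\eta\lambda+(1-\eta)\lambda=\lambda .
\]
It follows that $\omega-\nu\Sigma(Q-\obeta)\in\lambda\,\partial\|Q\|$. So $Q$ solves (\ref{eq:population}), and $Q=\hbeta$.
\end{proof}

\begin{remark} \label{rem:cif}
Part (ii) cannot be obtained by showing that the invertibility factor of $\hat\Sigma=X^\top X/n$ is close to that of $\Sigma$.
We sketch the reason, which is not used elsewhere. Take the $\ell_1$ norm with $\Sigma=I$, support $J=\{1,\ldots,s\}$, and $n\geq Cs\ln p$.
Let $v$ be the sign vector of the first row of $\hat\Sigma_{JJ}^{-1}$, and let $b=\hat\Sigma_{JJ}^{-1}v$, extended by zero.
Either $b$ or $-b$ lies in the cone. The off-diagonal entries of that row are typically of order $n^{-1/2}$, so $\|b\|_\infty$ is at least of order $s/\sqrt n$.
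On the other hand, $\|\hat\Sigma b\|_\infty$ is of order one, because the columns outside $J$ are independent of $Xb$.
Thus the sample factor for $N=\|\cdot\|_\infty$ is at most of order $\sqrt n/s$, while $F_\eta(N)=1$.
\end{remark}

\section{Examples}

In the first two examples we use the setting of Section~\ref{sec:transfer}, and assume that $M^{-1}I\preceq\Sigma\preceq I$.
For convex $f$, Jensen's inequality gives $\rE f(\Sigma^{1/2}g)\leq\rE f(g)$. Hence $w_t(N)$ is at most its value for $\Sigma=I$, and
\begin{equation}
D(\obeta)\leq M\,\rE\,\dist^2\big(g,\ \bar\lambda\,\partial\|\obeta\|\big),\qquad\bar\lambda=\lambda/(\sigma\sqrt n) . \label{eq:D-bound}
\end{equation}

\subsection{Group $\ell_1$ Regularization}

Divide the coordinates into $q\geq3$ disjoint groups $\Gamma_j$ of size $m$, and let $\|\beta\|=\sum_j\|\beta_{\Gamma_j}\|_2$.
The dual norm is $\|v\|_*=\max_j\|v_{\Gamma_j}\|_2$. Suppose that $\obeta$ has $s\geq1$ nonzero groups. Take
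\[
t=\ln q,\qquad\eta=1/2,\qquad\bar\lambda=3\big(\sqrt m+2\sqrt{2\ln q}\big)\geq3\,w_t(\|\cdot\|_*) .
\]
A nonzero group contributes $m+\bar\lambda^2$ to the expectation in (\ref{eq:D-bound}).
A zero group contributes $\rE(\|g_{\Gamma_j}\|_2-\bar\lambda)_+^2\leq2/q$, by Gaussian concentration.
So $D(\obeta)\leq CMs(m+\ln q)$.

If $n\geq CMs(m+\ln q)$, Corollary~\ref{cor:three} gives, with probability at least $1-8/q$,
\[
\max_j\|(\hbeta-\obeta)_{\Gamma_j}\|_2\leq C\,\|\Sigma^{-1}\|_{*\to*}\;\sigma\sqrt{\frac{m+\ln q}{n}} ,
\]
where $\|\cdot\|_{*\to*}$ is the operator norm induced by $\|\cdot\|_*$.
The sample size is linear in $s$, and no irrepresentable condition or lower bound on the signal is needed.
For $m=1$ this is an $\ell_\infty$ bound of the form proved for the Lasso in \cite{BZ22}.

\subsection{Low Rank Matrix Regression}

Let $\obeta$ be a $q\times q$ matrix of rank $r\geq1$, with $q\geq3$, and let $\|\cdot\|$ be the nuclear norm.
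Its dual is the spectral norm $\|\cdot\|_\spec$. Take $\bar\lambda=A\sqrt q$ for any fixed $A>2$.
Below, $C_A$ depends only on $A$.

The tangent space at $\obeta$ has dimension at most $2rq$, so it contributes at most $2rq+A^2rq$ to the expectation in (\ref{eq:D-bound}).
Its orthogonal complement contributes at most $q\,\rE(\|g\|_\spec-2\sqrt q)_+^2\leq2q$.
Thus $D(\obeta)\leq M(A^2+4)rq$. Also, $w_t(\|\cdot\|_\spec)\leq2\sqrt q+\sqrt{2t}$.

Take $t=(A-2)^2q/8$ and $\eta=1$; the next claim is empty if $t<1$.
If $n\geq C_AMrq$, then with probability at least $1-8\exp(-t)$,
\[
\|\omega\|_\spec\leq\lambda,\qquad\|\Sigma(\hbeta-\obeta)\|_\spec\leq4A\sigma\sqrt{q/n} .
\]
When $\Sigma=I$, (\ref{eq:population}) says that $\hbeta$ is obtained by soft thresholding the singular values of $\obeta+\omega/\nu$
at level $\lambda/\nu$. Weyl's inequality then gives $\mathrm{rank}(\hbeta)\leq r$. So the error in the Schatten $k$-norm is at most
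$4A\sigma(2r)^{1/k}\sqrt{q/n}$ for all $k\in[1,\infty]$, whatever the singular values of $\obeta$ are.

The seminorm in Theorem~\ref{thm:transfer} need not be related to the regularizer.
Taking the largest absolute entry, with $t=\ln q$, gives
\[
\max_{i,j}|(\omega-X^\top\epsilon)_{ij}|\leq C_A\,\sigma\sqrt{Mrq\ln q}
\]
with probability at least $1-8/q$. For bounded $M$, each entry of $X^\top\epsilon$ has standard deviation of order $\sigma\sqrt n$.
So if $q\to\infty$ and $rq\ln q=o(n)$, the remainder of the de-biased estimator is negligible in all $q^2$ entries at once.

\subsection{Generalized Linear Models}

Suppose that the law of $y$ given $X$ depends only on $X\obeta$, and that $\hbeta$ minimizes $L_y(X\beta)+R(\beta)$.
Assume that $L_y$ is convex with a $1$-Lipschitz gradient, as in logistic regression.
Assume also that $L_y$ and $R$ are twice continuously differentiable and that $R$ is strongly convex, with any positive modulus. Put
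\[
\psi=-\nabla L_y(X\hbeta),\qquad W=\nabla^2L_y(X\hbeta),\qquad
V=W-WX\big(X^\top WX+\nabla^2R(\hbeta)\big)^{-1}X^\top W ,
\]
and define $u$ and $\nu$ as in Definition~\ref{def:nu}.

Consider the hypothesis $a^\top\obeta=0$, where $a^\top\Sigma^{-1}a=1$, and let $c=\Sigma^{-1}a$.
Under this hypothesis $X\obeta=X_0\obeta$, so $z$ is independent of $(X_0,y)$.
Condition on $(X_0,y)$, and apply Proposition~\ref{prop:shift} with $\ell(v)=L_y(-v)$ and with $\epsilon$ and $\obeta$ both replaced by zero.
The first paragraph of the proof of Theorem~\ref{thm:exp} then gives (\ref{eq:exp}) for $e=0$ and all nonzero multiples of $c$, with $h=\hbeta$.
Therefore the test that rejects when the interval of Corollary~\ref{cor:ci} excludes zero has level at most $\alpha$.
This holds for all $n$ and $p$, and it does not require $L_y$ to be the true negative log likelihood.

\begin{thebibliography}{99}

\bibitem{Bellec22}
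P.~C. Bellec.
Observable adjustments in single-index models for regularized M-estimators.
arXiv:2204.06990, 2022.

\bibitem{BK19}
P.~C. Bellec and A.~K. Kuchibhotla.
First order expansion of convex regularized estimators.
In {\em Advances in Neural Information Processing Systems}, 2019.

\bibitem{BSZ22}
P.~C. Bellec, Y.~Shen, and C.-H. Zhang.
Asymptotic normality of robust M-estimators with convex penalty.
{\em Electron. J. Stat.}, 16, 2022.

\bibitem{BZ22}
P.~C. Bellec and C.-H. Zhang.
De-biasing the lasso with degrees-of-freedom adjustment.
{\em Bernoulli}, 28, 2022.

\bibitem{BZ23}
P.~C. Bellec and C.-H. Zhang.
Debiasing convex regularized estimators and interval estimation in linear models.
{\em Ann. Statist.}, 51, 2023.

\bibitem{BRT09}
P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov.
Simultaneous analysis of Lasso and Dantzig selector.
{\em Ann. Statist.}, 37, 2009.

\bibitem{CLR16}
T.~T. Cai, T.~Liang, and A.~Rakhlin.
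Geometric inference for general high-dimensional linear inverse problems.
{\em Ann. Statist.}, 44, 2016.

\bibitem{CMW23}
M.~Celentano, A.~Montanari, and Y.~Wei.
The Lasso with general Gaussian designs with applications to hypothesis testing.
{\em Ann. Statist.}, 51, 2023.

\bibitem{CRPW12}
V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky.
The convex geometry of linear inverse problems.
{\em Found. Comput. Math.}, 12, 2012.

\bibitem{Gordon88}
Y.~Gordon.
On Milman's inequality and random subspaces which escape through a mesh in $\Real^n$.
In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317. Springer, 1988.

\bibitem{JM14}
A.~Javanmard and A.~Montanari.
Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory.
{\em IEEE Trans. Inform. Theory}, 60, 2014.

\bibitem{JM18}
A.~Javanmard and A.~Montanari.
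Debiasing the Lasso: optimal sample size for Gaussian designs.
{\em Ann. Statist.}, 46, 2018.

\bibitem{MM21}
L.~Miolane and A.~Montanari.
The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning.
{\em Ann. Statist.}, 49, 2021.

\bibitem{Ramer74}
R.~Ramer.
On nonlinear transformations of Gaussian measures.
{\em J. Funct. Anal.}, 15, 1974.

\bibitem{RWY10}
G.~Raskutti, M.~J. Wainwright, and B.~Yu.
Restricted eigenvalue properties for correlated Gaussian designs.
{\em J. Mach. Learn. Res.}, 11, 2010.

\bibitem{SZ24}
D.~St\"oger and Y.~Zhu.
Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity.
arXiv:2408.13276, 2024.

\bibitem{Talagrand14}
M.~Talagrand.
{\em Upper and Lower Bounds for Stochastic Processes}.
Springer, 2014.

\bibitem{TOH15}
C.~Thrampoulidis, S.~Oymak, and B.~Hassibi.
Regularized linear regression: a precise analysis of the estimation error.
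In {\em Conference on Learning Theory}, 2015.

\bibitem{GBRD14}
S.~van de Geer, P.~B\"uhlmann, Y.~Ritov, and R.~Dezeure.
On asymptotically optimal confidence regions and tests for high-dimensional models.
{\em Ann. Statist.}, 42, 2014.

\bibitem{Vershynin18}
R.~Vershynin.
{\em High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem{Wainwright09}
M.~J. Wainwright.
Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
{\em IEEE Trans. Inform. Theory}, 55, 2009.

\bibitem{YeZ10}
F.~Ye and C.-H. Zhang.
Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls.
{\em J. Mach. Learn. Res.}, 11, 2010.

\bibitem{ZZ14}
C.-H. Zhang and S.~S. Zhang.
Confidence intervals for low dimensional parameters in high dimensional linear models.
{\em J. R. Stat. Soc. Ser. B}, 76, 2014.

\bibitem{ZZ12}
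C.-H. Zhang and T.~Zhang.
A general framework of dual certificate analysis for structured sparse recovery problems.
arXiv:1201.3302, 2012.

\bibitem{ZhangT09}
T.~Zhang.
Some sharp performance bounds for least squares regression with $L_1$ regularization.
{\em Ann. Statist.}, 37, 2009.

\bibitem{ZhaoYu06}
P.~Zhao and B.~Yu.
On model selection consistency of Lasso.
{\em J. Mach. Learn. Res.}, 7, 2006.

\end{thebibliography}

\end{document}
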